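\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence of Softmax Policy Gradient\\ for Reinforcement Learning with Convex Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many tasks in Reinforcement Learning (RL) ask for a policy that minimizes a convex function of its state-action occupancy measure. The policy gradient theorem for general utilities gives the gradient of such an objective, but does not say where following it leads. Existing guarantees for softmax policy gradient need either a linear objective or an invertibility assumption that tabular softmax policies violate. In this paper, we prove that tabular softmax policy gradient converges to the optimal value for every smooth convex utility, every initialization and every initial state distribution. With step size $\eta$, the error after $t$ steps is at most $(\kappa^*+o(1))/(\eta t)$, where $\kappa^*\le|\St||\Ac|/4$ depends only on the supports of the optimal occupancy measures. This constant is exact whenever the optimum is unique and strictly complementary. For linear objectives, the result answers a question of Agarwal, Kakade, Lee and Mahajan: the initial distribution need not have full support. We also give a model-free algorithm that uses one trajectory per update and converges almost surely to the optimal value, without regularization or added exploration.
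\end{abstract}

\section{Introduction}

An RL agent acts repeatedly in an environment, and its policy determines how often each state-action pair is visited. These discounted frequencies form the occupancy measure of the policy. The classical objective, cumulative reward, is linear in this measure (Linear RL) \cite{puterman}. Imitation, pure exploration and penalized constraints lead to convex functions of it (Convex RL) \cite{hazan,zahavy,zhang20}. Kumar et al.\ \cite{kumar} extended the policy gradient theorem \cite{sutton} to differentiable utilities: the gradient is the usual one, computed for a reward that depends on the current policy (see also \cite{zhang21}).

In Linear RL, gradient descent over tabular softmax policies finds the global optimum \cite{agarwal} at rate $O(1/t)$ \cite{mei20,liu}, provided that every state has positive initial probability. Agarwal et al.\ \cite{agarwal} asked whether this condition can be removed. In Convex RL, global guarantees for policy gradient use either the direct parameterization \cite{barakat25} or a Lipschitz inverse of the map from parameters to occupancy measures \cite{zhang20,zhang21,barakat23,wolf}. Tabular softmax policies have no such inverse with uniform constants (see Section~\ref{sec:disc}), and Barakat et al.\ \cite{barakat25} leave the softmax extension of their analysis as an open question. The proofs from Linear RL do not transfer, because they rely on the value of every state improving at every step. This property is lost when the reward moves with the policy.

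Here we strengthen the gradient formula of \cite{kumar} to a global convergence theorem for Convex RL that needs neither invertibility nor full support. Theorem~\ref{thm:main} treats exact gradients and identifies the sharp constant in the $1/t$ rate. Theorem~\ref{thm:approx} shows that convergence survives noise and errors in the reward, and Theorem~\ref{thm:alg} applies it to a sample-based algorithm.

\section{Background and Notations}

\textit{Notations}\quad We write $\|\cdot\|$ for the Euclidean norm, $\one(\cdot)$ for an indicator, and $x^{\pm}=\max(\pm x,0)$. Quotients of vectors are taken entrywise, and $x_t\sim y_t$ means $x_t/y_t\to1$. The letter $C$ denotes deterministic constants that do not depend on $t$.

We consider a Markov Decision Process (MDP) with finite state space $\St$, finite action space $\Ac$, kernel $P$, discount factor $\gamma\in(0,1)$ and an arbitrary initial distribution $q$. Let $H=1/(1-\gamma)$. The occupancy measure of a stationary policy $\pi$ is $\mu^\pi(s,a)=\sum_{n\ge0}\gamma^n\Pr(s_n=s,a_n=a)$, and $\mu^\pi(s)=\sum_a\mu^\pi(s,a)$ satisfies
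\begin{equation}\label{eq:flow}
\mu^\pi(s')=q(s')+\gamma\sum_{s,a}P(s'|s,a)\mu^\pi(s,a).
\end{equation}
The set $\Kc$ of occupancy measures is a polytope whose vertices come from deterministic policies \cite{puterman}. It lies in $\Mc=\{x\ge0:\sum_{s,a}x(s,a)=H\}$. A state that no policy can reach from $q$ has no effect on the objective or on the updates below. We delete such states, so that every state is reachable.

The goal is to attain $f^*=\min_{\mu\in\Kc}f(\mu)$. Throughout the paper, \emph{$f$ is convex and differentiable on an open convex set containing $\Mc$, and $\nabla f$ is $L$-Lipschitz on $\Mc$}. We put $B=\max_{\Mc}\|\nabla f\|_\infty$. Examples are linear objectives, the apprenticeship loss $\|\mu-\mu_{\rm expert}\|^2$ and the smoothed negative entropy $\sum_{s,a}(\mu(s,a)+\epsilon)\log(\mu(s,a)+\epsilon)$.

For a reward vector $R$, let $V^\pi_R$, $Q^\pi_R=R+\gamma PV^\pi_R$ and $A^\pi_R=Q^\pi_R-V^\pi_R$ be the value, Q-value and advantage functions. Since we minimize, rewards act as costs. The optimal value $V^*_R=\min_\pi V^\pi_R$ is the unique solution $V$ of the Bellman equation $\min_a(R+\gamma PV)(s,a)=V(s)$, and $A^*_R\ge0$ is the corresponding advantage \cite{puterman}. The performance difference lemma \cite{kakade} states that
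\begin{equation}\label{eq:pdl}
V^{\pi'}_R-V^\pi_R=(\Id-\gamma P^{\pi'})^{-1}\Big[\sum_a\pi'(a|\cdot)A^\pi_R(\cdot,a)\Big],
\qquad
\ip{R}{\mu^{\pi'}-\mu^\pi}=\ip{\mu^{\pi'}}{A^\pi_R}.
\end{equation}

We also use the Robbins--Siegmund theorem \cite{rs}. Let $X_t,b_t,Y_t,U_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and suppose that $\E_tX_{t+1}\le(1+b_t)X_t+Y_t-U_t$. Then, almost surely on the event $\{\sum_t(b_t+Y_t)<\infty\}$, the sequence $X_t$ has a finite limit and $\sum_tU_t<\infty$.

\section{Global Convergence for Convex MDPs}

We use the softmax policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and set $F(\theta)=f(\mu^{\pi_\theta})$. The policy gradient theorem \cite[Theorem 1]{kumar} says that $\nabla F=\sum_{s,a}\mu^\pi(s)Q^\pi_{R_\pi}(s,a)\nabla_\theta\pi(a|s)$, where $\pi=\pi_\theta$ and $R_\pi=\nabla f(\mu^\pi)$. For softmax policies it becomes
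\begin{equation}\label{eq:pg}
\nabla F(\theta)(s,a)=\mu^\pi(s,a)A^\pi_{R_\pi}(s,a).
\end{equation}
In particular, the entries of $\nabla F$ sum to zero in each state. All entries of $\mu^{\pi_\theta}$ are positive, so convexity, \eqref{eq:pdl} and \eqref{eq:pg} give
\begin{equation}\label{eq:key}
F(\theta)-f(\nu)\le\ip{R_\pi}{\mu^\pi-\nu}=-\ip{\nu/\mu^\pi}{\nabla F(\theta)},\qquad\forall\nu\in\Kc.
\end{equation}
Given a sequence $\theta_t$, we abbreviate
\[
\pi_t=\pi_{\theta_t},\quad \mu_t=\mu^{\pi_t},\quad R_t=\nabla f(\mu_t),\quad G_t=\nabla F(\theta_t),\quad \delta_t=F(\theta_t)-f^*.
\]
We need three lemmas. The first is standard, and its proof is in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Along any unit direction, the first and second derivatives of $\theta\mapsto\mu^{\pi_\theta}$ have $\ell_1$ norms at most $\sqrt2H^2$ and $4H^3$. This holds for any initial distribution, and also when the policy is held fixed in some states. Moreover, $\nabla F$ is $\ell$-Lipschitz with $\ell=2LH^4+4BH^3$.
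\end{lemma}

The second shows that the rewards converge, even before we know anything about the limits of the policies.

\begin{lemma}\label{lem:finite}
There is a finite set $\mathcal R$, depending only on $f$ and the MDP, with the following property. If $G_t\to0$ and $\theta_{t+1}-\theta_t\to0$, then $R_t$ converges to an element of $\mathcal R$.
\end{lemma}
\begin{proof}
Call $\mu\in\Kc$ \emph{face-stationary} if $\ip{\nabla f(\mu)}{\nu-\mu}=0$ for all $\nu\in\Kc$ whose support is contained in that of $\mu$. Let $\mu,\nu$ be face-stationary with the same support. Convexity gives $f(\nu)\ge f(\mu)\ge f(\nu)$. The convex function $h=f-\ip{\nabla f(\mu)}{\cdot}$ is minimized over its open domain at $\mu$, and $h(\nu)=h(\mu)$. Hence $\nabla h(\nu)=0$, that is, $\nabla f(\nu)=\nabla f(\mu)$. There are finitely many supports, so the set $\mathcal R$ of gradients at face-stationary points is finite.

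Suppose $\mu_t\to\mu$ along a subsequence. If the support of $\nu$ is contained in that of $\mu$, then $\nu/\mu_t$ is bounded along this subsequence. The equality in \eqref{eq:key} then shows that $\mu$ is face-stationary. So all limit points of the bounded sequence $R_t$ lie in $\mathcal R$. By Lemma~\ref{lem:smooth}, $R_{t+1}-R_t\to0$, so there is only one limit point.
\end{proof}

The third is a gradient domination inequality near the optimal set. For $\nu\in\Kc$, let $k_s(\nu)$ be the number of actions with $\nu(s,a)>0$, and define
\[
v_\nu(s,a)=\one(\nu(s,a)>0)-\frac{k_s(\nu)}{|\Ac|},\qquad
\kappa(\nu)=\|v_\nu\|^2=\sum_s\frac{k_s(\nu)\,(|\Ac|-k_s(\nu))}{|\Ac|}.
\]
Let $\kappa^*$ be the largest value of $\kappa(\nu)$ over the minimizers $\nu$ of $f$ on $\Kc$.

\begin{lemma}\label{lem:dom}
If $\mu_t$ converges to a minimizer $\nu$, then $\delta_t\le-\ip{v_\nu}{G_t}+o(1)\|G_t\|$. If we only know that $\delta_t\to0$, then $\delta_t\le(\sqrt{\kappa^*}+o(1))\|G_t\|$.
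\end{lemma}
\begin{proof}
The vector $\nu/\mu_t$ tends to the indicator of the support of $\nu$. Subtracting a constant in each state does not change an inner product with $G_t$, so the first claim follows from \eqref{eq:key}. If $\delta_t\to0$, every subsequence has a further subsequence along which $\mu_t$ tends to a minimizer. The second claim then follows from the first and the Cauchy--Schwarz inequality.
\end{proof}

We can now state the main result.

\begin{theorem}[Global Policy Gradient Theorem for Convex RL]\label{thm:main}
Let $q$ and $\theta_0$ be arbitrary, and let $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$ with $\eta>0$ and $\eta\ell<2$.
\begin{enumerate}
\item[(i)] We have $f(\mu_t)\to f^*$. Moreover, $R_t$ has a limit $R^*$, and $V^{\pi_t}_{R^*}(s)\to V^*_{R^*}(s)$ at every reachable state $s$.
\item[(ii)] The error satisfies
\[
\limsup_{t\to\infty}\ \eta t\,\big(f(\mu_t)-f^*\big)\le\kappa^*\le\frac{|\St||\Ac|}{4}.
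\]
\item[(iii)] Suppose that the minimizer $\nu$ is unique and strictly complementary, meaning that $A^*_{R^*}(s,a)>0$ whenever $\nu(s)>0=\nu(s,a)$. Then $\eta t\,(f(\mu_t)-f^*)\to\kappa^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:descent}
\delta_t-\delta_{t+1}\ge\eta(1-\eta\ell/2)\|G_t\|^2,
\end{equation}
so $\sum_t\|G_t\|^2<\infty$. By \eqref{eq:pg}, $G_t(s,a)^2/\mu_t(s,a)=G_t(s,a)A^{\pi_t}_{R_t}(s,a)\to0$. Thus conditions (C1)--(C3) of the next section hold with $g_t=G_t$ and $\hat R_t=R_t$, and (i) is a special case of Theorem~\ref{thm:approx}. Parts (ii) and (iii) are derived from (i) in Appendix~\ref{app:rate}.
\end{proof}

The bound $|\St||\Ac|/4$ involves no distribution mismatch coefficient and no lower bound on action probabilities. The horizon and the smoothness of $f$ enter only through the admissible step size.

The bound is attained whenever $|\Ac|$ is even. Let all states be absorbing, let $q$ be uniform, and let $\nu$ come from the policy that is uniform on the first $k=|\Ac|/2$ actions. Take $f(\mu)=\|\mu-\nu\|^2+\sum_s\sum_{a>k}\mu(s,a)$. Then $\nu$ is the unique minimizer and $A^*_{R^*}(s,a)=\one(a>k)$, so (iii) applies with $\kappa^*=|\St||\Ac|/4$.

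\section{Convergence with Approximations}

We now allow noisy gradients and inexact rewards. Fix $\theta_0$ and let $\theta_{t+1}=\theta_t-\eta_tg_t$, where the step sizes $\eta_t>0$ are deterministic and bounded, with $\sum_t\eta_t=\infty$. The direction $g_t$ is $\mathcal F_{t+1}$-measurable, the reward estimate $\hat R_t$ is $\mathcal F_t$-measurable, and both are bounded by a constant. Write $\hat A_t=A^{\pi_t}_{\hat R_t}$. We assume that almost surely, for all $(s,a)$,
\begin{enumerate}
\item[(C1)] $\sum_{a'}g_t(s,a')=0$ and $\E_tg_t(s,a)=\mu_t(s,a)\hat A_t(s,a)$;
\item[(C2)] $\sum_t\eta_t^2\,\E\|g_t\|^2<\infty$ and $\eta_t\,\E_t[g_t(s,a)^2]/\mu_t(s,a)\to0$;
\item[(C3)] $G_t\to0$ and $\hat R_t-R_t\to0$.
\end{enumerate}
A vanishing gradient does not imply optimality, since \eqref{eq:pg} tends to zero near every deterministic policy. We first show that the update explores by itself. Define
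\[
Z_t(s)=\sum_ae^{\theta_t(s,a)},\qquad w_t(s,a)=e^{-\theta_t(s,a)},\qquad \tau_t(s)=\frac{\eta_t\mu_t(s)}{Z_t(s)}.
\]
These quantities satisfy
\begin{equation}\label{eq:clock}
\eta_t\,\mu_t(s,a)\,w_t(s,a)=\tau_t(s)\qquad\text{for every action }a.
\end{equation}

\begin{lemma}\label{lem:explore}
Almost surely, for all $(s,a)$, we have $\sum_t\tau_t(s)=\infty$, $\sum_t\eta_t\mu_t(s,a)=\infty$ and $\limsup_t\hat A_t(s,a)\ge0$.
\end{lemma}
\begin{proof}
On a bounded interval, $e^x\le1+x+Cx^2$. Hence (C1) and \eqref{eq:clock} give
\begin{equation}\label{eq:w}
\E_tw_{t+1}(s,a)\le w_t(s,a)\big(1+\eta_t\mu_t(s,a)h_t(s,a)\big)=w_t(s,a)+\tau_t(s)h_t(s,a),
\end{equation}
where $h_t(s,a)=\hat A_t(s,a)+C\eta_t\E_t[g_t(s,a)^2]/\mu_t(s,a)$. By (C2), $h_t-\hat A_t\to0$, so $h_t$ is almost surely bounded. We apply the Robbins--Siegmund theorem to \eqref{eq:w} three times. All implications below hold almost surely.

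First, suppose $\sum_t\tau_t(s)<\infty$. The additive form of \eqref{eq:w} shows that $w_t(s,a)$ is bounded for all $a$, so the logits at $s$ are bounded below. Their sum is constant by (C1), so they are also bounded above. Thus $Z_t(s)$ is bounded, and $\sum_t\eta_t\mu_t(s)<\infty$.

Second, suppose $\sum_t\eta_t\mu_t(s,a)<\infty$ for some $a$. The multiplicative form shows that $w_t(s,a)$ is bounded, and \eqref{eq:clock} gives $\sum_t\tau_t(s)<\infty$. Together, these two steps yield
\[
\sum_t\eta_t\mu_t(s)=\infty\ \Longrightarrow\ \sum_t\tau_t(s)=\infty\ \Longrightarrow\ \sum_t\eta_t\mu_t(s,a)=\infty\quad\forall a.
\]
By \eqref{eq:flow}, the first condition holds when $q(s)>0$. Also by \eqref{eq:flow}, the last condition at $s$ implies the first at every possible successor of $s$. Every state is reachable, so all three hold at every state.

Third, suppose $\limsup_t\hat A_t(s,a)<0$. Then $h_t(s,a)^+$ is eventually zero, and $h_t(s,a)^-$ is eventually bounded away from zero. Taking $Y_t=\tau_t(s)h_t(s,a)^+$ and $U_t=\tau_t(s)h_t(s,a)^-$ gives $\sum_t\tau_t(s)<\infty$, which we have just excluded.
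\end{proof}

To turn the $\limsup$ into a limit, we need the values to converge. This is the main difficulty: states are updated at very different speeds, and we have no rate for the convergence of the rewards. The next lemma replaces the monotone improvement used in Linear RL. It is proved in Appendix~\ref{app:values}.

\begin{lemma}\label{lem:values}
Fix a reward vector $R$. Almost surely on the event $\{\hat R_t\to R\}$, the sequence $V^{\pi_t}_R$ converges.
\end{lemma}

\begin{theorem}[Global Convergence with Approximations]\label{thm:approx}
Under (C1)--(C3), almost surely $f(\mu_t)\to f^*$, the rewards $R_t$ have a limit $R^*$, and $V^{\pi_t}_{R^*}\to V^*_{R^*}$.
\end{theorem}
\begin{proof}
By (C2), $\theta_{t+1}-\theta_t\to0$ almost surely. By (C3) and Lemma~\ref{lem:finite}, $R_t$ and $\hat R_t$ have a common limit $R^*\in\mathcal R$. Applying Lemma~\ref{lem:values} to each element of the finite set $\mathcal R$ shows that $V^{\pi_t}_{R^*}$ has a limit $V$. Consequently $\hat A_t\to A:=R^*+\gamma PV-V$.

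Lemma~\ref{lem:explore} gives $A\ge0$. On the other hand, $\min_a\hat A_t(s,a)\le0$ for all $t$, because advantages have mean zero under the policy. So $\min_aA(s,a)=0$ in every state. This is the Bellman equation, and therefore $V=V^*_{R^*}$. It follows that $\ip{R^*}{\mu_t}\to\ip{q}{V^*_{R^*}}=\min_{\mu\in\Kc}\ip{R^*}{\mu}$. For a minimizer $\nu$ of $f$, we obtain
\[
0\le\delta_t\le\ip{R_t}{\mu_t-\nu}=\ip{R^*}{\mu_t-\nu}+o(1)\le o(1).\qedhere
\]
\end{proof}

\section{Tracking the Occupancy Measure}\label{sec:track}

A model-free method has to estimate $\mu_t$ in order to form the reward. A running average $m_t\in\Mc$ is enough, and we take $\hat R_t=\nabla f(m_t)$. At iteration $t$, draw independent integers $N,N'$, each equal to $n\ge0$ with probability $(1-\gamma)\gamma^n$, and run $\pi_t$ from $q$. Let $(s_t,a_t)$ and $(s'_t,a'_t)$ be the pairs seen at steps $N$ and $N+N'$ of this trajectory. Set
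\begin{align}
g_t&=H^2\,\hat R_t(s'_t,a'_t)\,\nabla_\theta\log\pi_t(a_t|s_t),\label{eq:g}\\
m_{t+1}(s,a)&=(1-\alpha_t)m_t(s,a)+\alpha_tH\,\one(s=s_t,a=a_t).\label{eq:m}
\end{align}
The step sizes $\eta_t>0$ and $\alpha_t\in(0,1]$ are deterministic and satisfy
\begin{equation}\label{eq:steps}
\sum_t\eta_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\qquad\eta_t/\alpha_t\to0.
\end{equation}
Let $\mathcal F_t$ be the history before iteration $t$. Given $\mathcal F_t$, the pair $(s_t,a_t)$ has law $\mu_t/H$. Given also this pair, $H\hat R_t(s'_t,a'_t)$ has mean $Q^{\pi_t}_{\hat R_t}(s_t,a_t)$. The $(s,a)$ entry of $\nabla_\theta\log\pi_t(a_t|s_t)$ is $\one(s_t=s)(\one(a_t=a)-\pi_t(a|s))$. Hence $g_t$ is bounded, (C1) holds, and
\[
\E_t[g_t(s,a)^2]\le H^3B^2\mu_t(s)\,\pi_t(a|s)(1-\pi_t(a|s))\le H^3B^2\mu_t(s,a).
\]
Together with \eqref{eq:steps}, this gives (C2). Condition (C3) follows from the next lemma, whose proof is in Appendix~\ref{app:track}.

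\begin{lemma}\label{lem:track}
Let $z_t=m_t-\mu_t$, $\Phi_t=\delta_t+\|z_t\|^2$ and $U_t=\frac{\eta_t}{2}\|G_t\|^2+\alpha_t\|z_t\|^2$. There is a deterministic $t_0$ such that
\[
\E_t\Phi_{t+1}\le\Phi_t-U_t+C\alpha_t^2,\qquad\forall t\ge t_0.
\]
Moreover, $G_t\to0$ and $z_t\to0$ almost surely.
\end{lemma}

\section{Algorithm}

Algorithm~\ref{alg} collects these updates. Each iteration uses one on-policy trajectory of expected length at most $2H$.

\begin{algorithm}[ht]
\caption{Softmax Policy Gradient for Convex RL}\label{alg}
\begin{algorithmic}
\State Pick any $\theta_0$, any $m_0\in\Mc$, and step sizes satisfying \eqref{eq:steps}.
\For{$t=0,1,2,\dots$}
\State Compute the reward estimate $\hat R_t=\nabla f(m_t)$.
\State Run $\pi_{\theta_t}$ from $q$ and record $(s_t,a_t)$ and $(s'_t,a'_t)$ as in Section~\ref{sec:track}.
\State Set $\theta_{t+1}=\theta_t-\eta_tg_t$, with $g_t$ from \eqref{eq:g}.
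\State Compute $m_{t+1}$ from \eqref{eq:m}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample-Based Global Convergence]\label{thm:alg}
For every initial distribution $q$, Algorithm~\ref{alg} satisfies $f(\mu_t)\to f^*$ almost surely. If $\alpha_t=(t+1)^{-2/3}$ and $\eta_t=\alpha_t/\log(t+2)$, then almost surely $f(\mu_t)-f^*=O(t^{-b})$ for every $b<1/3$.
\end{theorem}
\begin{proof}
Conditions (C1)--(C3) were checked in Section~\ref{sec:track}, so the first claim follows from Theorem~\ref{thm:approx}.

By Lemmas~\ref{lem:dom} and~\ref{lem:track}, almost surely for all large $t$ we have $\delta_t^2\le(\kappa^*+1)\|G_t\|^2$, $\|z_t\|\le1$ and $\alpha_t\ge\eta_t$. For such $t$, $U_t\ge c\,\eta_t\Phi_t^2$ with $c=1/(4\kappa^*+4)$. Fix $0<b<1/3$ and let $X_t=t^b\Phi_t$. Since $(t+1)^b-t^b\le t^{b-1}$, Lemma~\ref{lem:track} gives, for $t\ge\max(t_0,1)$,
\[
\E_tX_{t+1}\le X_t+\big(t^{b-1}\Phi_t-t^bU_t\big)^++C(t+1)^{b-4/3}.
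\]
For all large $t$, the middle term is at most
\[
\max_{x\in\mathbb R}\big(t^{b-1}x-c\,\eta_tt^bx^2\big)=\frac{t^{b-2}}{4c\,\eta_t}=O(t^{b-4/3}\log t).
\]
Both added terms are therefore almost surely summable, and $X_t$ is bounded by the Robbins--Siegmund theorem. Letting $b\uparrow1/3$ along a sequence finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Zhang et al.\ \cite{zhang20} proved an $O(1/t)$ rate in Convex RL when $\theta\mapsto\mu^{\pi_\theta}$ has a Lipschitz inverse. Later analyses use local versions of this assumption \cite{zhang21,barakat23,barakat25,wolf}. With uniform constants, these assumptions let one move from $\mu^{\pi_\theta}$ to $(1-\epsilon)\mu^{\pi_\theta}+\epsilon\nu$, for a minimizer $\nu$ and small $\epsilon$, by changing $\theta$ by at most $C\epsilon$. This implies $F-f^*\le C\|\nabla F\|$ everywhere. For tabular softmax policies, $\nabla F$ tends to zero near every deterministic policy. Every vertex of $\Kc$ would then be optimal, and $f$ would be constant on $\Kc$. So these results do not cover Theorem~\ref{thm:main}. To our knowledge, it is the first global convergence theorem for this method that applies to all smooth convex utilities.

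In discounted Linear RL, the closest results \cite{agarwal,mei20,liu} assume $\min_sq(s)>0$. Mei et al.\ \cite{mei20} observe that nothing is learned in unreachable states, and Theorem~\ref{thm:main}(i) shows that this is the only obstruction. Laroche and Tachet des Combes \cite{laroche} prove optimality, and an asymptotic rate when the optimal policy is unique, under the condition that every state receives infinite total update weight. Lemma~\ref{lem:explore} shows that this condition holds automatically for policy gradient. Automatic exploration was shown earlier for stochastic gradient bandits \cite{mei23} and used for REINFORCE in finite-horizon Linear RL \cite{robertson}. The results of \cite{liu,robertson} allow any constant step size, which ours do not.

Several ingredients come from earlier work. Inequality \eqref{eq:key} is the convex form of the computation behind the non-uniform \L{}ojasiewicz inequality of \cite{mei20}. Conservation of the sum of the logits is used in \cite{agarwal}. Wang et al.\ \cite{wang} combine it with the variables $e^{-\theta}$ to obtain exact $1/t$ asymptotics in Linear RL, and our lower bound in Theorem~\ref{thm:main}(iii) is a computation of the same kind for randomized optima. Lemma~\ref{lem:finite} uses the constancy of the gradient on the solution set of a convex program \cite{mangasarian}, face by face, as is done for affine scaling methods \cite{gonzaga}. That analysis assumes a nondegenerate polytope, which $\Kc$ need not be when a policy can avoid a state. Lemmas~\ref{lem:explore} and~\ref{lem:values} are what handle this case.

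Our rates are asymptotic, and the time before they apply depends on the instance. This time can be exponentially long even in Linear RL \cite{li}. We do not claim that the exponent $1/3$ in Theorem~\ref{thm:alg} is optimal. Model-based methods with exploration bonuses need only $\tilde O(\epsilon^{-2})$ trajectories to find an $\epsilon$-optimal mixture of policies in finite-horizon problems \cite{lin}, whereas Theorem~\ref{thm:alg} concerns the last iterate of the plain gradient update. Utilities with unbounded gradients, such as the unsmoothed entropy, and non-tabular policy classes are not covered here.

\appendix

\section{Smoothness}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Along a unit direction $u$, the first derivative of $\log\pi_\theta(a|s)$ is $u(s,a)-\sum_{a'}\pi_\theta(a'|s)u(s,a')$, which has absolute value at most $\sqrt2$. The second derivative is minus the variance of $u(s,\cdot)$ under $\pi_\theta(\cdot|s)$, which lies in $[-1,0]$. Both vanish in states where the policy is held fixed. So the probability $p$ of a path $(s_0,a_0,\dots,s_n,a_n)$ satisfies
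\[
|p'|\le\sqrt2(n+1)p,\qquad|p''|\le\big(2(n+1)^2+n+1\big)p.
\]
Summing over paths, and then over $n$ with weights $\gamma^n$, gives the bounds $\sqrt2H^2$ and $2(1+\gamma)H^3+H^2\le4H^3$.

Let $J_\theta$ be the Jacobian of $\theta\mapsto\mu^{\pi_\theta}$, and let $R,R'$ be the rewards at $\theta,\theta'$. Then
\[
\nabla F(\theta)-\nabla F(\theta')=J_\theta^\top(R-R')+(J_\theta-J_{\theta'})^\top R'.
\]
The two terms have norms at most $2LH^4\|\theta-\theta'\|$ and $4BH^3\|\theta-\theta'\|$.
\end{proof}

\section{Convergence of Values}\label{app:values}

Small errors in the reward can reverse the sign of an advantage only when that advantage is nearly zero. We freeze the policy in the states where this can happen, and then use induction on the number of nearly zero advantages.

\begin{proof}[Proof of Lemma~\ref{lem:values}]
Write $V_t=V^{\pi_t}_R$ and $A_t=A^{\pi_t}_R$. On the given event, $\hat A_t-A_t\to0$. By (C2) and Lemma~\ref{lem:smooth}, $V_{t+1}-V_t\to0$ almost surely. For any two policies,
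\begin{equation}\label{eq:lip}
\|A^\pi_R-A^{\pi'}_R\|_\infty\le2\|V^\pi_R-V^{\pi'}_R\|_\infty.
\end{equation}
For $c\in[0,1]$ and times $x\le y$, define
\[
D_c(x,y)=\sum_s\big(V_y(s)-V_x(s)\big)+c\,\|V_y-V_x\|_1.
\]
This is nondecreasing in $c$, and $D_c(x,y)\le D_c(x,t)+D_c(t,y)$ for $x\le t\le y$. Also $D_1(x,y)=2\sum_s(V_y(s)-V_x(s))^+$.

\medskip\noindent\emph{Step 1: frozen policies.}
For each $I\subseteq\St\times\Ac$, let $\St_I$ be the set of states that occur in $I$. For every $s\in\St_I$, fix an action $\sigma_I(s)$ with $(s,\sigma_I(s))\in I$. Let $\pi^I_t$ play $\sigma_I$ on $\St_I$ and agree with $\pi_t$ elsewhere. Denote its value and advantage for the reward $R$ by $V^I_t$ and $A^I_t$. Put $d_I(t)=\max_{(s,a)\in I}|A_t(s,a)|$, with $d_\emptyset=0$. By \eqref{eq:pdl} and \eqref{eq:lip},
\begin{equation}\label{eq:close}
\|V^I_t-V_t\|_\infty\le Hd_I(t),\qquad\|A^I_t-A_t\|_\infty\le2Hd_I(t).
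\end{equation}
We expand $V^I_t(\bar s)$ as a function of $\theta_t$, using the policy gradient theorem for the reward $R$ and the initial state $\bar s$. With (C1), this gives
\begin{equation}\label{eq:taylor}
V^I_{t+1}(\bar s)-V^I_t(\bar s)=-\eta_t\sum_{s\notin\St_I}\sum_a\omega^I_t(\bar s,s,a)\,A^I_t(s,a)\hat A_t(s,a)+\zeta^I_t(\bar s),
\end{equation}
where $\omega^I_t(\bar s,s,a)=(\Id-\gamma P^{\pi^I_t})^{-1}(\bar s,s)\,\pi_t(a|s)\,\mu_t(s,a)\ge0$. By Lemma~\ref{lem:smooth}, $\zeta^I_t(\bar s)$ is the sum of a martingale difference with variance at most $C\eta_t^2\E\|g_t\|^2$ and a remainder of size at most $C\eta_t^2\|g_t\|^2$. By (C2), the finitely many series $\sum_t\zeta^I_t(\bar s)$ converge almost surely. From now on we fix a sample path on which all these limits hold. Let $C_0=4|\St|H+1$. We claim the following.

\begin{quote}
$(*)$ For all $\rho,r>0$ there is $T$ with this property. Let $T\le x\le y$, and let $I$ satisfy $d_I(x)\le r$ and $d_I(y)\le r$. Suppose that for all $t\in[x,y)$ we have $d_I(t)\le\rho/(2H)$, and $|A_t|\ge\rho$ outside $I$. Then $D_1(x,y)\le C_0r$.
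\end{quote}

Choose $T$ so that $\|\hat A_t-A_t\|_\infty\le\rho$ for $t\ge T$, and $\|\sum_{t=x}^{y-1}\zeta^I_t\|_\infty\le r/(2|\St|)$ for all $I$ and all $y\ge x\ge T$. Let $t\in[x,y)$ and $s\notin\St_I$. Then $|A_t(s,a)|\ge\rho$ for all $a$, while $A^I_t(s,a)$ and $\hat A_t(s,a)$ are both within $\rho$ of $A_t(s,a)$. So their product is nonnegative, and \eqref{eq:taylor} gives $V^I_y-V^I_x\le r/(2|\St|)$ in every coordinate. By \eqref{eq:close}, $V_y-V_x\le2Hr+r/(2|\St|)$ in every coordinate. This proves $(*)$.

\medskip\noindent\emph{Step 2: induction.}
We prove the following statement for $j=0,1,\dots,|\St||\Ac|$.

\begin{quote}
$(\mathrm P_j)$ For all $\rho,\epsilon>0$ and $c\in[0,1)$ there is $T$ with this property. If $T\le x\le y$, and at each $t\in[x,y)$ at most $j$ pairs satisfy $|A_t(s,a)|<\rho$, then $D_c(x,y)\le\epsilon$.
\end{quote}

Statement $(\mathrm P_0)$ follows from $(*)$ with $I=\emptyset$ and $r=\epsilon/C_0$. Assume $(\mathrm P_{j-1})$, and let $\rho,\epsilon,c$ be given. Put $c'=(1+c)/2$ and $M=(C_0+4)/(c'-c)$. Choose $r>0$ such that
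\[
(C_0+4)r\le\epsilon,\qquad(2M+1)r\le\rho/(2H).
\]
Take $T$ so large that $(*)$ holds for $(\rho,r)$, that $(\mathrm P_{j-1})$ holds for the parameters $(r,r,c')$, and that $D_1(t,t+1)\le r$ for $t\ge T$. Let $x,y$ satisfy the hypothesis of $(\mathrm P_j)$.

Call $t\in[x,y)$ \emph{marked} if at least $j$ pairs satisfy $|A_t(s,a)|<r$. Since $r<\rho$, there are then exactly $j$ such pairs, and we call their set $I_t$. If $x\le u\le u'\le y$ and no marked time lies strictly between $u$ and $u'$, then
\begin{equation}\label{eq:gap}
D_{c'}(u,u')\le2r.
\end{equation}
Indeed, for $u<u'$ we split at $u+1$ and apply $(\mathrm P_{j-1})$ to $[u+1,u')$. In particular, we are done if there is no marked time.

Otherwise, call the interval between two consecutive marked times $u<u'$ a \emph{gap}. A gap is \emph{wide} if $\|V_t-V_u\|_1\ge Mr$ for some $t\in[u,u']$. In that case, \eqref{eq:gap} gives
\[
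D_c(u,u')\le D_{c'}(u,t)-(c'-c)Mr+D_{c'}(t,u')\le4r-(C_0+4)r=-C_0r.
\]
If the gap is not wide, then by \eqref{eq:lip} the $j$ pairs in $I_u$ satisfy $|A_t|\le(2M+1)r\le\rho/(2H)<\rho$ for all $t\in[u,u']$. By the hypothesis of $(\mathrm P_j)$, all other pairs then satisfy $|A_t|\ge\rho$ on $[u,u']$. In particular, $I_{u'}=I_u$.

Suppose there are $n$ wide gaps. They divide the interval from the first to the last marked time into $n+1$ blocks, some of which may consist of a single time. Each block has marked endpoints, and all its marked times share one set $I$. So $(*)$ applies, and the block contributes at most $C_0r$ to $D_c$. By \eqref{eq:gap}, the pieces before the first and after the last marked time contribute at most $2r$ each. Altogether,
\[
D_c(x,y)\le4r+(n+1)C_0r-nC_0r\le\epsilon,
\]
which proves $(\mathrm P_j)$.

\medskip\noindent\emph{Step 3: conclusion.}
For $j=|\St||\Ac|$, the condition on the pairs always holds. Taking $c=0$ shows that the bounded sequence $\sum_sV_t(s)$ has $\limsup\le\liminf$, so it converges. Taking $c=1/2$ then shows that $V_t$ is a Cauchy sequence.
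\end{proof}

\section{Rate of Convergence}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The bound $\kappa^*\le|\St||\Ac|/4$ follows from $k(|\Ac|-k)\le|\Ac|^2/4$. If some $G_t$ is zero, then the error is zero from that time on, by \eqref{eq:key}. Otherwise $\Delta_t=\delta_t-\delta_{t+1}$ and $\delta_t$ are positive for all $t$, by \eqref{eq:descent}. It suffices to prove
\begin{equation}\label{eq:ratio}
\limsup_t\ \eta\delta_t^2/\Delta_t\le\kappa^*.
\end{equation}
Indeed, for each $\epsilon>0$ this gives $1/\delta_{t+1}-1/\delta_t\ge\Delta_t/\delta_t^2\ge\eta/(\kappa^*+\epsilon)$ for all large $t$, and summing proves the claim.

Pass to a subsequence that attains the $\limsup$ in \eqref{eq:ratio} and along which $\mu_t\to\nu$. By (i), $\nu$ is a minimizer. Let $v=v_\nu$. We first show that $F$ is nearly affine in the direction $v$:
\begin{equation}\label{eq:flat}
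\|\nabla F(\theta_t+\lambda v)-G_t\|\le o(1)\,|\lambda|,\qquad\text{uniformly in }|\lambda|\le1.
\end{equation}
If $\nu(s)=0$, then $v(s,\cdot)=0$. If $\nu(s)>0$, the probability $p$ that $\pi_t(\cdot|s)$ gives to the support of $\nu(s,\cdot)$ tends to one. Adding $\lambda v$ changes this probability to $p_\lambda=pe^\lambda/(pe^\lambda+1-p)$, and preserves the conditional distributions on and off the support. For $|\lambda|\le1$ we have $\mathrm dp_\lambda/\mathrm d\lambda=p_\lambda(1-p_\lambda)\le e(1-p)$. So the policy changes by $o(1)|\lambda|$. The right side of \eqref{eq:pg} is a Lipschitz function of $\pi$, because $(\Id-\gamma P^\pi)^{-1}$ and $\nabla f$ are bounded and Lipschitz. This proves \eqref{eq:flat}.

Write $G_t=G^\parallel+G^\perp$, where $G^\parallel$ is the orthogonal projection onto the span of $v$ (zero if $v=0$). Let $\theta'=\theta_t-\eta G^\parallel$. Since $G_t\to0$, \eqref{eq:flat} gives
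\[
F(\theta')=F(\theta_t)-\eta\|G^\parallel\|^2+o(\|G_t\|^2),\qquad\nabla F(\theta')=G_t+o(\|G_t\|).
\]
As $\theta_{t+1}=\theta'-\eta G^\perp$, smoothness gives
\[
F(\theta_{t+1})\le F(\theta')-\eta(1-\eta\ell/2)\|G^\perp\|^2+o(\|G_t\|^2).
\]
Hence $\eta\|G^\parallel\|^2\le\Delta_t+o(\|G_t\|^2)$. By Lemma~\ref{lem:dom}, $\delta_t^2\le\kappa^*\|G^\parallel\|^2+o(\|G_t\|^2)$. Finally, $\|G_t\|^2=O(\Delta_t)$ by \eqref{eq:descent}. Combining the three bounds gives $\eta\delta_t^2\le(\kappa^*+o(1))\Delta_t$, which is \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Write $A^*=A^*_{R^*}$. By (i) and uniqueness, we have $\mu_t\to\nu$, $R^*=\nabla f(\nu)$, $A^{\pi_t}_{R_t}\to A^*$ and $\ip{R^*}{\nu}=\ip{q}{V^*_{R^*}}$. So convexity and \eqref{eq:pdl} give
\begin{equation}\label{eq:lower}
\delta_t\ge\ip{R^*}{\mu_t-\nu}=\sum_{s,a}\mu_t(s,a)A^*(s,a),
\end{equation}
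and every term of this sum is nonnegative.

Fix a state $s$ with $0<k<|\Ac|$, where $k=k_s(\nu)$. Write $\tau_t=\tau_t(s)$ and $T_t=\sum_{i<t}\tau_i$. Then $T_t\to\infty$ by Lemma~\ref{lem:explore}. Let $a$ satisfy $\nu(s,a)=0$, so that $A^*(s,a)>0$. Since $w_{t+1}(s,a)=w_t(s,a)e^{\eta G_t(s,a)}$ and $G_t\to0$, equations \eqref{eq:pg} and \eqref{eq:clock} give
\[
w_{t+1}(s,a)-w_t(s,a)=\tau_t\big(A^*(s,a)+o(1)\big),\qquad\text{so}\qquad w_t(s,a)\sim A^*(s,a)T_t.
\]
For each of the $k$ actions $a'$ with $\nu(s,a')>0$, we have $e^{\theta_t(s,a')}\sim Z_t(s)\nu(s,a')/\nu(s)$. The product of $e^{\theta_t(s,\cdot)}$ over all actions does not depend on $t$. Hence $Z_t(s)^k/T_t^{|\Ac|-k}$ has a positive finite limit.

Let $p=|\Ac|/k>1$. It follows that $\tau_t=\eta\mu_t(s)/Z_t(s)\sim cT_t^{1-p}$ for some $c>0$. Then $T_{t+1}^p-T_t^p\to pc$, so $T_t^p\sim pct$ and $\tau_t/T_t\sim1/(pt)$. Using \eqref{eq:clock} again,
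\[
\eta\,\mu_t(s,a)A^*(s,a)=\frac{\tau_tA^*(s,a)}{w_t(s,a)}\sim\frac{\tau_t}{T_t}\sim\frac{k}{|\Ac|\,t}.
\]
We sum this over the $|\Ac|-k$ actions with $\nu(s,a)=0$, and then over all states with $0<k_s(\nu)<|\Ac|$. By \eqref{eq:lower}, $\liminf_t\eta t\delta_t\ge\kappa(\nu)=\kappa^*$. Part (ii) gives the matching upper bound.
\end{proof}

\section{Occupancy Measure Tracking}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Advantages are linear in the reward, and $\|\hat R_t-R_t\|\le L\|z_t\|$. So (C1) and \eqref{eq:pg} give $\|\E_tg_t-G_t\|\le C\|z_t\|$. Since $g_t$ is bounded and $\eta_t\le C\alpha_t$, smoothness yields
\[
\E_t\delta_{t+1}\le\delta_t-\eta_t\|G_t\|^2+C\eta_t\|G_t\|\|z_t\|+C\alpha_t^2.
\]
By \eqref{eq:m}, $\E_t[m_{t+1}-m_t]=-\alpha_tz_t$. By Lemma~\ref{lem:smooth}, $\|\E_t[\mu_{t+1}-\mu_t]\|\le C\eta_t\|\E_tg_t\|+C\eta_t^2$. Moreover, $z_t$ is bounded and $\|z_{t+1}-z_t\|\le C\alpha_t$. Expanding the square, we get
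\[
\E_t\|z_{t+1}\|^2\le(1-2\alpha_t)\|z_t\|^2+C\eta_t\|z_t\|\big(\|G_t\|+\|z_t\|\big)+C\alpha_t^2.
\]
Adding the two bounds and applying Young's inequality to the cross terms gives
\[
\E_t\Phi_{t+1}\le\Phi_t-\tfrac{\eta_t}{2}\|G_t\|^2-(2\alpha_t-C\eta_t)\|z_t\|^2+C\alpha_t^2.
\]
Since $\eta_t/\alpha_t\to0$, this proves the first claim. The Robbins--Siegmund theorem then gives $\sum_tU_t<\infty$ almost surely.

Let $(x_t,c_t)$ be either $(\|G_t\|,\eta_t)$ or $(\|z_t\|,\alpha_t)$. In both cases,
\[
|x_{t+1}-x_t|\le Cc_t,\qquad\sum_tc_tx_t^2<\infty,\qquad\sum_tc_t^3<\infty,\qquad\sum_tc_t=\infty.
\]
Thus $|x_{t+1}^3-x_t^3|\le Cc_t(x_t^2+c_t^2)$ is summable, and $x_t$ converges. The limit is zero, because $\sum_tc_tx_t^2<\infty$ and $\sum_tc_t=\infty$.
\end{proof}

\end{document}
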